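# Length of Alternation-Free μ-calculus Facts in Synthesis of Recursive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura, Togashi and Shiratori synthesize recursive processes from μ-calculus facts in which the nesting of fixed points is restricted. We show that, for $n$ states and $k$ actions ($5\le k\le n$, $n\ge13$), the worst-case length of the facts needed to determine a process is $(1+n/k)^{\Theta(k)}$. Length is counted without sharing of subformulae. The lower bound holds for all alternation-free formulae, and the upper bound uses only greatest fixed points. The hard processes have characteristic formulae of length $O(n^5)$ with one alternation. So, over growing alphabets, alternation makes the μ-calculus exponentially more succinct.

**Keywords:** Process Synthesis, Characteristic Formula, Alternation, Succinctness, μ-calculus

## 1 Introduction

This paper studies how long the facts given to a synthesis algorithm must be. The algorithm of Kimura, Togashi and Shiratori [13] reads formulae that are true of an unknown process, and its convergence proof relies on the arrival of a characteristic formula. Two restrictions are placed on the input: no fixed point may occur inside a $\mu$, and no $\mu$ inside a $\nu$. Every finite-state process has a characteristic formula that obeys them, so they cost nothing in the limit. We show that they can cost a great deal before the limit. For processes with $n$ states over $k$ actions, our results are the following.

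1. For all $m\ge2$ and $d\ge1$, there are two inequivalent processes, with $n=2m(2d+1)+1$ and $k=2d+3$, that agree on all alternation-free formulae of length less than $m^d$ (Theorem 6).
2. These processes have characteristic formulae of length $O(n^5)$ with one alternation (Theorem 7).
3. Every process has a characteristic formula without $\mu$ of length $O(k^4n^{20}(1+n/k)^{3k})$ (Theorem 11).

Thus the necessary length is polynomial for each fixed alphabet, but the degree grows linearly with the alphabet. When $k$ is proportional to $n$, the length is exponential. If facts then arrive in order of length, every synthesis algorithm on alternation-free facts needs doubly exponentially many of them in the worst case (Theorem 14).

Let $\mathcal A$ be an alphabet of $k\ge1$ actions. A *process* is a state of a finite labeled transition system over $\mathcal A$. Up to strong equivalence (bisimilarity) $\sim$, these are exactly the recursive processes of [13]. The *states* of $p$ are the processes reachable from it, including $p$. The relation $\sim_0$ is universal. We put $p\sim_{l+1}q$ if, for every $a$, each $a$-successor of either process is $\sim_l$-related to an $a$-successor of the other.

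*Formulae* are written without negation:

$$f::=\mathbf{tt}\mid\mathbf{ff}\mid x\mid f\vee f\mid f\wedge f\mid\langle a\rangle f\mid[a]f\mid\mu x.f\mid\nu x.f .$$

They have the usual semantics. Bound variables are renamed apart whenever necessary. The empty conjunction is $\mathbf{tt}$ and the empty disjunction is $\mathbf{ff}$. The *length* $|f|$ is the number of nodes of the syntax tree. We identify a node with the subformula occurrence rooted there, and call the $\mu$- and $\nu$-nodes *binders*. For closed $f$, we write $\neg f$ for the dual formula, which has the same length.

A closed formula *distinguishes* two processes if exactly one of them satisfies it. It is *characteristic* for $p$ if it is satisfied by exactly the processes $q\sim p$. For a process $v$ and a family $f=(f_w)$ of formulae indexed by processes, put

$$\nabla_v(f)=\bigwedge_{a\in\mathcal A}\Big(\bigwedge_{v\xrightarrow{a}w}\langle a\rangle f_w\ \wedge\ [a]\bigvee_{v\xrightarrow{a}w}f_w\Big).$$

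The *evaluation game* of a closed formula $f$ on a finite transition system has positions $(s,g)$, where $s$ is a state and $g$ is a node of $f$. Verifier owns the nodes $\vee$, $\langle a\rangle$ and $\mathbf{ff}$. Refuter owns $\wedge$, $[a]$ and $\mathbf{tt}$.

At $\vee$ or $\wedge$, the owner chooses a child. At $\langle a\rangle h$ or $[a]h$, the owner chooses a transition $s\xrightarrow{a}s'$, and the play goes to $(s',h)$. A binder passes to its body, and a variable passes to its binder. An owner who cannot move loses. Verifier wins an infinite play iff the outermost binder visited infinitely often is a $\nu$.

**Proposition 1** [3, 6] *Every position is won by one of the players. Each player has a positional strategy that wins from all positions won by that player. Verifier wins $(s,f)$ iff $s\models f$.* □

## 2 Length of facts

We compare three classes of formulae.

**Definition 2** *The class $\mathcal L_\nu$ consists of the closed formulae without $\mu$. The class $\mathcal L_0$ consists of those that obey the two restrictions of [13]. The class $\mathcal L_{\rm af}$ consists of the closed* alternation-free *formulae: those in which every free variable of a subformula $\mu x.g$ is bound by a $\mu$, and every free variable of a subformula $\nu x.g$ is bound by a $\nu$.* □

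We have $\mathcal L_\nu\subseteq\mathcal L_0\subseteq\mathcal L_{\rm af}$.

Characteristic formulae go back to Graf and Sifakis [9] and Steffen [15]. Written as systems of equations they have polynomial size, and so do distinguishing formulae with shared subformulae [5, 16]. A fact, however, is a single formula, and the characteristic formula used in [13] doubles in length at every action prefix.

The closest earlier lower bound is due to Figueira and Gorín [7]: distinguishing formulae without fixed points can require exponential length. Theorem 11 shows that, over a fixed alphabet, such a bound fails as soon as $\nu$ is available. Length bounds with recursion are known for other separation problems. Hella and Vilander [10] compare the μ-calculus with first-order logic, and Pfau [14] compares CTL formulae with their shared representations. The strictness of the alternation hierarchy [2] does not apply here, since equivalence to a given process is expressible without alternation. We know of no earlier superpolynomial bound, in the number of states, for distinguishing two processes by alternation-free formulae.

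Two ideas are borrowed. Following a true and a false instance through one formula is the method of Karchmer and Wigderson [12] and of formula size games [1, 10]. Assembling a characteristic formula from an initial condition and an invariant follows [4, 11].

**The hard processes.** Every state of the following system is a copy of one state $t$, with a single transition changed.

**Definition 3** *Let $m\ge2$ and $r\ge1$. The system $T_{m,r}$ has actions $a_1,\dots,a_r,b,c$. Its $n=2mr+1$ states are $t$, $p_{i,j}$ and $q_{i,j}$, for $1\le i\le r$ and $0\le j<m$. Put $S_0=\emptyset$ and $S_i=\{p_{i,j},q_{i,j}\mid 0\le j<m\}$, and let $P$ be the set of all $p_{i,j}$. The successors of $t$ are*

$$\{t\}\cup S_{i-1}\ \text{ under }a_i,\qquad \{t\}\ \text{ under }b,\qquad \{t\}\cup P\ \text{ under }c .$$

*Every other state has the same successors as $t$, with one exception:*

*(A) $p_{i,0}$ has no $a_i$-transition to $t$;*

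*(B) for $j\ge1$, the $b$-successor of $p_{i,j}$ is $p_{i,j-1}$ instead of $t$;*

*(C) $q_{i,j}$ has no $c$-transition to $p_{i,j}$.*

*Any further actions of $\mathcal A$ label no transitions.* □

The idea is as follows. Every comparison in this system can be kept between $t$ and some other state. A least fixed point that is true at $t$ cannot be justified by returning to $t$. Dually, a greatest fixed point that is false at $t$ cannot be refuted by returning to $t$. So $\mu$ helps only to reuse subformulae false at $t$, and $\nu$ only to reuse subformulae true at $t$. Exception (C) makes the two sorts of subformulae depend on each other. A formula must therefore either alternate or make copies.

To make this precise, fix a closed formula $f$ that distinguishes $t$ from $p_{r,0}$, and fix strategies as in Proposition 1. Call a move *admissible* unless it is made by the winner of the position and departs from that player's strategy. Admissible moves preserve the winner. A cycle can be repeated forever, so we have:

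$(*)$ On a cycle of admissible moves, the outermost binder is a $\nu$ if Verifier wins the positions, and a $\mu$ if Refuter does.

The *sign* of a node $g$ is the winner of $(t,g)$. A *configuration* $\langle g,s\rangle$ is a pair of positions $(t,g)$ and $(s,g)$ that have different winners. A *step* makes an admissible move from both positions and leads to another configuration. We use the following steps.

At a binder or a variable, both moves are forced. At $\vee$ or $\wedge$, the owner wins exactly one of the two positions, and both positions move to the child that the owner's strategy chooses there. These steps preserve $s$ and the sign. The nodes $\mathbf{tt}$ and $\mathbf{ff}$ occur in no configuration.

If $g$ is a modality with argument $h$, its action must be the one on which $s$ differs from $t$. There are three cases.

(A) $s=p_{i,0}$. The owner has one more option at $t$ than at $s$. So the owner wins at $t$, necessarily by the move $t\xrightarrow{a_i}t$, and loses at $s$. We may step to $\langle h,s'\rangle$ for *any* $s'\in S_{i-1}$. The sign is preserved.

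(B) $s=p_{i,j}$ with $j\ge1$. Both moves are forced, and we step to $\langle h,p_{i,j-1}\rangle$. The sign is preserved.

(C) $s=q_{i,j}$. Again the owner wins at $t$ and loses at $s$. Hence $p_{i,j}$ is the only $c$-successor of $t$ at which the owner wins $h$. The moves $t\xrightarrow{c}p_{i,j}$ and $s\xrightarrow{c}t$ lead to $\langle h,p_{i,j}\rangle$. The sign is reversed.

A *run* is a finite sequence of steps starting from $\langle f,p_{r,0}\rangle$. It gives two sequences of admissible moves, one through positions won by Verifier and one through positions won by Refuter.

**Definition 4** *A binder is* live *if it is a $\nu$ whose sign is Verifier, or a $\mu$ whose sign is Refuter. A node $g$ is* sealed *if no free variable of $g$ has a live binder of the same sign as $g$.* □

**Lemma 5**

*(i) Every run can be continued to a modality by zero or more non-modal steps.*

*(ii) In a run, every step from a variable leads to a live binder.*

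*(iii) Let a run end at a sealed node $g$. A continuation without steps (C) stays in the subtree of $g$ and visits only nodes with the sign of $g$. It visits every node on the tree path from $g$ to its last node.*

**Proof.** (i) Otherwise some configuration repeats. This gives a cycle for each player with the same outermost binder, contrary to $(*)$.

(ii) Let the step lead to the binder $\beta$. The run has visited $\beta$ before, and has stayed in its subtree since the last such visit. Consider the sequence of positions won by the player who wins $(t,\beta)$. At both visits this sequence is at $(t,\beta)$. So it contains a cycle with outermost binder $\beta$, and $(*)$ says that $\beta$ is live.

(iii) Only steps (C) change the sign. The subtree can be left only by a step from a free variable of $g$ to its binder. That binder would have the sign of $g$ and would be live by (ii), which is impossible. Finally, each step goes to a child or to an ancestor, so no node below $g$ is reached before its parent. □

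**Theorem 6** *Every alternation-free formula that distinguishes $t$ from $p_{r,0}$ in $T_{m,r}$ has length at least $m^{\lfloor(r-1)/2\rfloor}$.*

**Proof.** Let the formula $f$ above be alternation-free. We prove the following by induction on $i$:

> If a run ends at $\langle g,p_{i,j_0}\rangle$ and $g$ is sealed, then $|g|\ge m^{\lfloor(i-1)/2\rfloor}$.

The root is sealed, so this suffices. The cases $i\le2$ are trivial. Let $i\ge3$.

For each $j<m$, define a continuation $\rho_j$ of the run, inserting non-modal steps by Lemma 5(i). It takes $j_0$ steps (B), then a step (A) to the state $p_{i-1,j}$, and then $j$ steps (B). It ends at a configuration $\langle g_j,p_{i-1,0}\rangle$ in which $g_j$ is a modality. Lemma 5(iii) applies to every $\rho_j$.

*Case 1: no $\rho_j$ visits a live binder.* By Lemma 5(ii), each $\rho_j$ simply descends from $g$ to $g_j$. The actions of the modalities on this path, including $g_j$, spell

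$$b^{j_0}a_i\,b^j a_{i-1}.$$

None of these $m$ words is a prefix of another, so the subtrees $g_j$ are pairwise disjoint.

A free variable of $g_j$ with a live binder is free in $g$, because the path has no live binder. Since $g_j$ has the sign of $g$, it is sealed. The induction hypothesis gives

$$|g|\ge m\cdot m^{\lfloor(i-2)/2\rfloor}\ge m^{\lfloor(i-1)/2\rfloor}.$$

*Case 2: some $\rho_j$ visits a live binder.* Let $\beta$ be the first one that it visits, possibly $g$ itself. Then $\beta$ is the only live binder on the path from $g$ to $\beta$.

We claim that no free variable of $\beta$ has a live binder. Since $f$ is alternation-free, such a binder would be of the same kind as $\beta$. Both being live, it would have the sign of $\beta$, which is the sign of $g$. It would also lie strictly above $g$. This contradicts the assumption that $g$ is sealed. The claim follows, and in particular $\beta$ is sealed.

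For each $l<m$, extend $\rho_j$ by a step (A) to the state $q_{i-2,l}$, and then by non-modal steps to a modality $g'_l$. Its action is $c$. Let $h_l$ be its argument. By Lemma 5(iii), applied to $\beta$, the node $g'_l$ lies below $\beta$. Moreover, every node on the path from $\beta$ to $g'_l$ has the sign of $\beta$ and is visited by the part of the continuation that starts at $\beta$.

That part takes no step (C), so $g'_l$ is the only $c$-modality on the path. Hence no $g'_l$ is a proper ancestor of another. These nodes are also distinct, because $p_{i-2,l}$ is the only $c$-successor of $t$ at which the owner of $g'_l$ wins $h_l$. Thus the $m$ subtrees $h_l$ are pairwise disjoint.

A step (C) now leads to $\langle h_l,p_{i-2,l}\rangle$. By the claim, any live binder of a free variable of $h_l$ lies on the path from $\beta$ to $g'_l$. Its sign is therefore opposite to that of $h_l$. So $h_l$ is sealed, and the induction hypothesis gives

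$$|g|\ge m\cdot m^{\lfloor(i-3)/2\rfloor}=m^{\lfloor(i-1)/2\rfloor}.\qquad\square$$

The next theorem shows that the states of $T_{m,r}$ are inequivalent, and that the lower bound is caused by the absence of alternation. Say that a binder *depends* on an outer binder if the variable of the outer one is free in it. By *one alternation* we mean that every chain of dependencies changes between $\mu$ and $\nu$ at most once.

**Theorem 7** *The $n$ states of $T_{m,r}$ are pairwise inequivalent. Over the alphabet $\{a_1,\dots,a_r,b,c\}$, each has a characteristic formula with one alternation and length $O(n^5)$. The constant is independent of $m$ and $r$.*

**Proof.** Let $V$ be the set of states. With $j$ ranging over $0,\dots,m-1$, put

$$\pi_{i,j}(x)=\langle b\rangle^j[a_i]x,\qquad \bar\pi_{i,j}(y)=[b]^j\langle a_i\rangle y,$$

$$N_i(x)=\nu y.\bigwedge_{1\le l<i}\ \bigwedge_j\big(\bar\pi_{l,j}(y)\wedge\langle c\rangle\pi_{l,j}(x)\big),$$

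$$F_i(x)=\bigvee_j\big(\pi_{i,j}(x)\vee[c]\bar\pi_{i,j}(N_i(x))\big),\qquad F=\mu x.\bigvee_{i=1}^rF_i(x).$$

Then $|F|=O(r^2m^3)=O(n^3)$. We evaluate these formulae on subsets of $V$. Definition 3 gives three identities.

- If $t\notin X$, then $\pi_{i,j}(X)$ is $\{p_{i,j}\}$ when $S_{i-1}\subseteq X$, and is empty otherwise.
- If $t\in Y$, then $\bar\pi_{i,j}(Y)$ is $V\setminus\{p_{i,j}\}$ when $Y\cap S_{i-1}=\emptyset$, and is $V$ otherwise.
- $\langle c\rangle\{p_{i,j}\}=V\setminus\{q_{i,j}\}$, and dually $[c](V\setminus\{p_{i,j}\})=\{q_{i,j}\}$.

Write $S_{<i}=\bigcup_{l<i}S_l$, and suppose that $S_{<i}\subseteq X\subseteq V\setminus\{t\}$. Then $V\setminus S_{<i}$ is a fixed point of the body of $N_i(X)$. So the greatest fixed point contains $t$. By induction on $l$, it misses $S_l$ for every $l<i$. Hence $N_i(X)=V\setminus S_{<i}$ and $F_i(X)=S_i$.

It follows that $V\setminus\{t\}$ is a fixed point of the body of $F$. So the least fixed point misses $t$. By induction on $i$, it contains every $S_i$. Thus $F$ denotes $V\setminus\{t\}$. Each of the formulae

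$$f_t=\neg F,\qquad f_{p_{i,j}}=\pi_{i,j}(F),\qquad f_{q_{i,j}}=[c]\neg f_{p_{i,j}}$$

therefore holds at exactly the indicated state of $V$. This proves inequivalence.

A state $s$ satisfies

$$f_s\wedge\nu z.\Big(\bigwedge_{v\in V}\big(\neg f_v\vee\nabla_v(f)\big)\wedge\bigwedge_{a\in\mathcal A}[a]z\Big).$$

Conversely, suppose that $q$ satisfies this formula. The pairs $(w,v)$ with $w$ reachable from $q$ and $w\models f_v$ form a bisimulation, and it contains $(q,s)$. So the formula is characteristic for $s$. The system has $O(n^2)$ transitions and $O(n)$ actions, so the length is $O(n^5)$. The only alternation is inside the closed subformulae $F$ and $\neg F$. □

**Short formulae without $\mu$.** We now show that the size of the alphabet must enter the exponent of the lower bound. Fix any process $p$ with state set $V$, where $|V|\le n$. Put

$$M=(1+n/k)^k,\qquad \Lambda=kn^4M .$$

A *class of level $l$* is a set $[v]_l=\{q\mid q\sim_l v\}$ with $v\in V$. A class is always taken together with its level, and each level has at most $n$ classes.

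Below, $W$ is a finite set of processes closed under transitions. It is *$K$-covered* if each of its elements lies in a class of level $K$. It is then $l$-covered for all $l\le K$. A formula *defines* $X$ in $W$ if it denotes $X\cap W$. Values of variables are also tacitly intersected with $W$. If $f_w$ defines $[w]_l$ for every $w\in V$, then $\nabla_v(f)$ defines $[v]_{l+1}$.

The first lemma performs this step when one class is unavailable. The missing class cannot be recovered by complementation, because the variables will later be bound by fixed points.

**Lemma 8** *Let $u\in V$ and $K\ge0$, and let $C$ be a class of level $K+1$. There is a formula $\Delta_{u,C}$ without binders, of length $O(\Lambda)$, in variables $z_D$ for the classes $D\ne[u]_K$ of level $K$. It defines $C$ in every $K$-covered $W$ when each $z_D$ has the value $D$.*

**Proof.** Write $H_l=[u]_l$. It suffices to define $H_K$ in length $O(n^3M)$, since one application of $\nabla$ then defines $C$. If $X$ is a union of $\sim_K$-equivalence classes, let $z(X)$ be the disjunction of the available $z_D$ with $D\subseteq X$. It has length $O(n)$ and defines $X\setminus H_K$.

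For $w\in V\setminus H_K$, let $l$ be least with $w\notin H_l$, and call $[w]_l$ a *side class*. It lies in $H_{l-1}\setminus H_l$. Distinct side classes are disjoint, so there are fewer than $n$ of them. For $l\le K$, the side classes of level at most $l$ cover $W\setminus H_l$.

For each side class $D$ we construct a formula $\theta_D$ that, in $W$, is true on $H_K$ and false on $D$. Then $\bigwedge_D\theta_D$ defines $H_K$. We use induction on the level. Let $D=[w]_l$ with $w\in V$.

*Case 1: for some transition $w\xrightarrow{a}w'$, the class $E=[w']_{l-1}$ contains no $a$-successor of $u$.* Every process in $D$ has an $a$-successor in $E$, and no process in $H_K$ has one. Let $\bar E$ be the complement of $E$. If $u\in E$, put

$$\theta_D=[a]z(\bar E).\tag{1a}$$

Otherwise $E$ lies in a side class $D'$ of level less than $l$, and we put

$$\theta_D=[a]\big(\theta_{D'}\vee z(\bar E)\big).\tag{1b}$$

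In both formulae the argument of $[a]$ defines $\bar E$.

*Case 2: there is no such transition.* Since $u\not\sim_l w$, there is a transition $u\xrightarrow{a}u'$ such that $[u']_{l-1}$ contains no $a$-successor of $w$. It then contains no $a$-successor of any process in $D$. If such a transition can be chosen with $u'\notin H_{K-1}$, put

$$\theta_D=\langle a\rangle z([u']_{K-1}).\tag{2a}$$

The argument defines $[u']_{K-1}$. This set lies in $[u']_{l-1}$ and contains an $a$-successor of every process in $H_K$.

Otherwise choose any such transition. Then $u'\in H_{K-1}$, so $[u']_{l-1}=H_{l-1}$. Put

$$\theta_D=\langle a\rangle\Big(z(H_{l-1})\vee\bigwedge_{D'}\theta_{D'}\Big),\tag{2b}$$

where $D'$ ranges over the side classes of level less than $l$. The argument defines $H_{l-1}$, as required. In this situation call $l$ *critical for $a$*. Since (2a) did not apply, $u$ has no $a$-successor in $H_{l-1}\setminus H_{K-1}$.

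We claim that each action has at most one critical level. Suppose that $l<l'$ are both critical for $a$, and let $w$ be the state used at level $l'$. We have $w\sim_{l'-1}u$, and $u$ has an $a$-successor in $H_{l'-1}$. So $w$ has an $a$-successor $w'\in H_{l'-2}$. By the choice of the transition, $w'\notin H_{l'-1}$. Case 1 did not apply, so $u$ has an $a$-successor that is $\sim_{l'-1}$-related to $w'$. This successor lies in

$$H_{l'-2}\setminus H_{l'-1}\subseteq H_{l-1}\setminus H_{K-1},$$

a contradiction.

It remains to bound the length. Let the critical levels be $l_1<\dots<l_h$, so that $h\le k$. Put $l_0=1$ and $l_{h+1}=K+1$. Let $n_i$ be the number of side classes with level in $[l_i,l_{i+1})$. For a sufficiently large absolute constant $\gamma$, put

$$L_i=\gamma n^2+\sum_{D}(|\theta_D|+1),$$

where the sum is over the side classes of level less than $l_i$.

Take a side class $D$ with level in $[l_i,l_{i+1})$. Unfolding (1b) fewer than $n$ times, at a cost of $O(n)$ each time, leads from $\theta_D$ to a formula (1a) or (2a), or to a formula (2b) of level at most $l_i$. Hence $|\theta_D|+1\le L_i$, and so $L_{i+1}\le(1+n_i)L_i$. The inequality of arithmetic and geometric means, with the product padded to $k$ factors, gives $\prod_{i=1}^h(1+n_i)\le M$. Therefore

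$$\Big|\bigwedge_D\theta_D\Big|\le L_{h+1}\le\gamma n^2(1+n_0)M=O(n^3M).\qquad\square$$

Substituting these formulae into one another, level by level, would give an exponential bound. The next lemma stores the classes in $\mu$-variables instead. The stored values are inexact, but the error is confined to the class being defined.

**Lemma 9** *Let $R=[v]_K$, where $v\in V$ and $K\ge1$. Take a variable $x_D$ and a formula $e_D$ for each class $D$ of level $1,\dots,K-1$ that does not contain $v$. Assume that $x_{D'}$ is free in $e_D$ only if the level of $D'$ is at most that of $D$. Call a valuation of these variables* $R$-adequate *if $D\subseteq x_D\subseteq D\cup R$ for every $D$.*

*There is a formula $\mathrm{Bind}_{v,K}(e)$ with the following properties.*

*(i) Its length is $O(n^2\Lambda\ell)$, where $\ell\ge1$ bounds all $|e_D|$. Its new binders are all $\mu$. Its free variables are among those of the $e_D$, and include no $x_D$.*

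*(ii) Fix a $K$-covered $W$ and values for all other variables. If every $e_D$ defines $D$ under every $R$-adequate valuation, then $\mathrm{Bind}_{v,K}(e)$ defines $R$.*

**Proof.** For a class $C$ of level $l$, where $1\le l\le K$, obtain $\hat C$ from $\Delta_{v,C}$ by substituting $e_D$ for $z_D$. Among the variables $x_D$, only those of level less than $l$ are free in $\hat C$. Under the hypothesis of (ii), $\hat C$ defines $C$ for every adequate valuation.

List the classes that have variables as $D_1,\dots,D_N$, with levels $l_1\le\dots\le l_N$. Write $x_i$ for $x_{D_i}$, and let $G_i=[v]_{l_i}$. Put

$$\Psi_{N+1}=\hat R,\qquad \Psi_i=\hat G_i\wedge\mu x_i.(\hat D_i\vee\Psi_{i+1}),\qquad \mathrm{Bind}_{v,K}(e)=\Psi_1 .$$

Among the $x_j$, only $x_1,\dots,x_{i-1}$ can be free in $\Psi_i$. The length is $O(nK\Lambda\ell)$. In this lemma and the next, the stated length bounds are for $K\le n$, the only range that we use. This proves (i).

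For (ii), we show by downward induction that $\Psi_i$ defines $R$ whenever $x_1,\dots,x_{i-1}$ have adequate values. This holds for $i=N+1$. For $i\le N$, let $\tau$ be the operator on the value of $x_i$ given by $\hat D_i\vee\Psi_{i+1}$. We always have $\tau(X)\supseteq D_i$. By induction, $\tau(X)=D_i\cup R$ whenever $D_i\subseteq X\subseteq D_i\cup R$.

So $D_i\cup R$ is a fixed point. The least fixed point lies between $D_i$ and $D_i\cup R$, and hence equals $D_i\cup R$. Finally, $G_i$ contains $R$ and is disjoint from $D_i$. Thus $\Psi_i$ defines $R$. □

We apply this construction twice. The two errors lie in disjoint sets, so an intersection removes them.

**Lemma 10** *For every class $R$ of level $K\le n$, there is a closed formula $f_R$ without $\nu$, of length $O(n^4\Lambda^3)$, that defines $R$ in every $K$-covered $W$.*

**Proof.** For $K=0$ take $\mathbf{tt}$. Otherwise let $R=[u]_K$ with $u\in V$, and take the variables $x_D$ of Lemma 9 for $u$ and $K$.

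Let $C=[v]_l$ be a class with $v\in V$, $1\le l<K$ and $u\notin C$. Then $R\cap C=\emptyset$. Take a second family of variables $y_D$, as in Lemma 9 for $v$ and $l$. Let $j$ be least with $u\not\sim_j v$, so that $1\le j\le l$. For each class $D$ that has a variable $y_D$, put

$$e'_D=\begin{cases}x_D\wedge y_D&\text{if }u\notin D,\\ \Gamma\wedge y_D&\text{if }u\in D.\end{cases}$$

Here $\Gamma$ is $\Delta_{v,[u]_j}$ with $e'_{D'}$ substituted for $z_{D'}$. This is not circular: the classes $D'$ have level $j-1$ and differ from $[v]_{j-1}=[u]_{j-1}$, so they fall under the first case.

Let the $x$-variables be $R$-adequate and the $y$-variables $C$-adequate. In the first case, the value of $e'_D$ lies between $D$ and $(D\cup R)\cap(D\cup C)=D$. Consequently $\Gamma$ defines $[u]_j$. In the second case, $D$ contains $u$ but not $v$, so its level is at least $j$. Then $[u]_j$ contains $D$ and is disjoint from $C$. So $e'_D$ defines $D$ in both cases. It contains only variables of level at most that of $D$.

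Put $e_C=\mathrm{Bind}_{v,l}(e')$, which binds the $y$-variables. By Lemma 9, it defines $C$ under every $R$-adequate valuation of the $x$-variables. Its free variables have level less than $l$, and its length is $O(n^2\Lambda^2)$. A second application of Lemma 9 gives $f_R=\mathrm{Bind}_{u,K}(e)$. □

**Theorem 11** *Every process with at most $n$ states over $k$ actions has a characteristic formula in $\mathcal L_\nu$ of length $O\big(k^4n^{20}(1+n/k)^{3k}\big)$.*

**Proof.** For $v\in V$ and $l<n$, let $g^l_v$ be the conjunction of the formulae $\neg f_D$ over all classes $D\ne[v]_l$ of level $l$. It belongs to $\mathcal L_\nu$ and defines $[v]_l$ in every $l$-covered set. Put

$$\chi=g^{n-1}_p\wedge\nu z.\Big(\bigwedge_{l=0}^{n-1}\ \bigvee_{v\in V}\nabla_v(g^l)\ \wedge\bigwedge_{a\in\mathcal A}[a]z\Big).$$

Its length is $O(kn^8\Lambda^3)$, which is the stated bound. The set $V$ is $l$-covered for every $l$, so $p\models\chi$.

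Conversely, let $q\models\chi$, and let $W$ be the set of states of $q$. It is $0$-covered. If it is $l$-covered with $l<n$, then $\nabla_v(g^l)$ defines $[v]_{l+1}$ in $W$, and the invariant in $\chi$ makes $W$ $(l+1)$-covered. Thus $W$ is $n$-covered, and the first conjunct gives $q\sim_{n-1}p$.

On $V$, the relations $\sim_l$ refine strictly until they become constant. So $\sim_{n-1}$ and $\sim_n$ agree on $V$. Suppose that $w\in W$, $v\in V$ and $w\sim_{n-1}v$. Choose $v'\in V$ with $w\sim_n v'$. Then $v'\sim_{n-1}v$, hence $v'\sim_n v$, and hence $w\sim_n v$. Therefore $\sim_{n-1}$, restricted to $W\times V$, is a bisimulation, and $q\sim p$. □

**Consequences for synthesis.** The two bounds match up to a constant factor in the exponent.

**Theorem 12** *Let $\mathcal L_\nu\subseteq\mathcal L\subseteq\mathcal L_{\rm af}$, for example $\mathcal L=\mathcal L_0$. Let $5\le k\le n$ and $n\ge13$. Among processes with at most $n$ states over $k$ actions, each of the following has worst-case value $(1+n/k)^{\Theta(k)}$, with absolute constants:*

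*(i) the least length of a formula of $\mathcal L$ that distinguishes two inequivalent processes;*

*(ii) the least length of a characteristic formula in $\mathcal L$.*

**Proof.** The worst case of (i) is at most that of (ii). Since $k\le n<M$, Theorem 11 bounds (ii) by $M^{O(1)}$.

For the lower bound, put

$$d=\min\{\lfloor(k-3)/2\rfloor,\ \lfloor(n-5)/8\rfloor\},\qquad r=2d+1,\qquad m=\lfloor(n-1)/(2r)\rfloor .$$

Then $d\ge1$, $d=\Omega(k)$ and $m\ge2$. The system $T_{m,r}$ has at most $n$ states and uses at most $k$ actions. Also $m\ge(n-1)/(4r)\ge n/(4k)$, so $1+n/k\le1+4m\le m^4$. By Theorems 6 and 7, the worst case of (i) is at least $m^d\ge(1+n/k)^{d/4}$. □

An arbitrary enumeration can postpone any fact, so a bound on convergence requires an order on the facts.

**Definition 13** *For a class $\mathcal L$ of closed formulae, fix a list of its members, up to renaming of bound variables, in order of nondecreasing length. The* enumeration by length *for a target $p$ is the sublist of formulae that $p$ satisfies. A* synthesis algorithm *is any map from finite initial segments of such enumerations to processes. It is* consistent *if its output always satisfies the facts read so far.* □

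Consistency is the property stated in Theorem 6 of [13]. For the full μ-calculus, a computable consistent algorithm is given by identification by enumeration [8].

**Theorem 14** *Let facts be enumerated by length. In (i) and (ii), assume $\mathcal L_\nu\subseteq\mathcal L\subseteq\mathcal L_{\rm af}$.*

*(i) For a target with at most $n$ states over $k$ actions, every output of a consistent algorithm is equivalent to the target once the facts up to length $O(k^4n^{20}(1+n/k)^{3k})$ have been read.*

*(ii) Let $d\ge2$, $n=8d+5$ and $k=2d+3$. Every synthesis algorithm gives an output inequivalent to the target after reading at least $2^{2^d-4}$ facts, for one of the two targets $t$ and $p_{2d+1,0}$ in $T_{2,2d+1}$.*

*(iii) If $\mathcal L$ is the full μ-calculus, then for both targets in (ii) every output of a consistent algorithm is equivalent to the target after $2^{O(n^5\log n)}$ facts.*

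**Proof.** A consistent algorithm is correct from the moment it reads a characteristic formula. So (i) follows from Theorem 11. Likewise (iii) follows from Theorem 7, since there are $2^{O(n^5\log n)}$ formulae of length $O(n^5)$ up to renaming.

For (ii), Theorem 6 shows that the two enumerations have the same initial segment of facts of length less than $2^d$. The output on this segment is wrong for at least one of the two targets. The segment contains all formulae $\mathbf{tt}\vee\langle\alpha_1\rangle\cdots\langle\alpha_j\rangle\mathbf{tt}$ with $j=2^d-4$ and $\alpha_1,\dots,\alpha_j\in\{b,c\}$. □

## 3 Conclusion

We have determined the worst-case length of the facts needed in the setting of [13], up to a constant factor in the exponent. Over a fixed alphabet, greatest fixed points alone give characteristic formulae of polynomial length. Extending the algorithm to all alternation-free facts cannot reduce the degree below $\Omega(k)$. For our hard processes, one alternation reduces it to a constant.

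These bounds concern plain formulae, and the lower bound fails if facts may be systems of equations. For fixed $k\ge5$, the optimal degree lies between $\lfloor(k-3)/2\rfloor$ and $3k+20$. We have not determined its exact value.
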